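# Total variation bounds for nearly $n$ empirical autocovariances and cross-covariances: universality beyond the normal approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many time series procedures use the empirical autocovariances and cross-covariances at all lags up to some large $L$. We determine their joint distribution for $n$ observations of a weakly dependent, possibly nonlinear and non-stationary process, for every $L\le n^{1-\tau}$, $\tau>0$. Under moment and smoothness assumptions, the standardized vector is within $O(\sqrt{L/n})$, in total variation and in Wasserstein distance, of the same statistic computed from a Gaussian process. This order is optimal, and the approximation can fail when $L$ is proportional to $n$. In contrast, the normal approximation holds in total variation if and only if $L=o(\sqrt n)$. As an example, we show that for linear processes every statistic of the first $n^{1-\tau}$ empirical autocorrelations is asymptotically free of the innovation distribution.

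## 1 Introduction

A correlogram is seldom read one lag at a time. Portmanteau tests, long autoregressions, order selection and lag-window spectral estimators all depend on a number of lags that grows with the sample size. To calibrate such procedures one needs the joint distribution of these lags, together with a bound on the error of approximation.

We provide this

1. for empirical covariances of nonlinear time series that need not be stationary, and
2. in a distribution-free form, for empirical autocorrelations of linear processes.

Let $X(1),\dots,X(n)$ be centered random vectors in $\mathbb R^d$, with $d$ fixed, and put
$$\hat\gamma_{ab}(k):=\frac1n\sum_{t=1}^{n-k}X_a(t+k)X_b(t).$$
We write $\hat\gamma^*_{ab}(k)$ for the version in which the empirical means are subtracted from the data. For $1\le L<n$, let $\hat\gamma$ collect the distinct $\hat\gamma_{ab}(k)$ with $0\le k\le L$. Its dimension is $p=d^2L+d(d+1)/2$. Define
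$$V:=\sqrt n(\hat\gamma-\mathbb E\hat\gamma),\qquad \Sigma:=\operatorname{cov}(V),\qquad W:=\Sigma^{-1/2}V. \tag{1.1}$$
We compare the laws of random vectors by
$$d_{\rm TV}(U,U'):=\sup_{0\le h\le1}|\mathbb Eh(U)-\mathbb Eh(U')|,\qquad d_{\rm W}(U,U'):=\sup_{\|h\|_{\rm Lip}\le1}|\mathbb Eh(U)-\mathbb Eh(U')|, \tag{1.2}$$
and write $d_*:=d_{\rm TV}+d_{\rm W}$. Lipschitz constants refer to the Euclidean norm.

Our starting point is the work of Anastasiou and Kley (2023). For a single lag, they bound the Wasserstein distance to the normal limit explicitly, using an $m$-dependent approximation. Their bound has order $n^{-1/2}\log n$ under geometrically decaying dependence. For functions of independent innovations, the order $n^{-1/2}$ at a fixed lag follows from Jirak (2016, 2026). Keenan (1997) proves a central limit theorem for a growing number of lags. Limit laws for the sum of squares and for the maximum over many lags are due to Hong (1996), Jirak (2011) and Xiao and Wu (2014). The last of these allows $L=O(n^\eta)$ with $\eta<1$, but concerns only those particular functionals.

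For the whole vector in total variation, the closest result we know is that of Butucea, Meister and Rohde (2024). They prove asymptotic normality of $K$ quadratic forms of Gaussian data when $K^{10}\log n=o(n)$. Invariance principles in total variation, for polynomial statistics of fixed dimension, are given by Nourdin and Poly (2015) and Bally and Caramellino (2019). There is also an analogy with Wishart matrices. The dimension at which these cease to be normal was found by Jiang and Li (2015) and Bubeck et al. (2016), and Chételat and Wells (2019) study larger dimensions for Gaussian data.

The present paper goes further in three respects. First, it identifies the joint law of up to $n^{1-\tau}$ lags, with the optimal error, for dependent non-Gaussian data. Second, it shows that this law ceases to be normal exactly when $L$ reaches the order $\sqrt n$, so that no normal approximation theorem can cover the same range. Third, the bounds hold in total variation and therefore pass to every measurable statistic. In exchange, our assumptions are stronger than those of Anastasiou and Kley, and our constants are not explicit.

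The proof interpolates between the data and a Gaussian process, and expands the derivative along the path in cumulants. Such expansions go back to Barbour (1986). We iterate as in Nourdin and Peccati (2010) and resample single innovations as in Chatterjee (2008). Derivatives of the test function are removed by localized Malliavin integration by parts; cf. Bally, Caramellino and Poly (2020). The main new ingredient is that, for the correlogram, this integration by parts holds to every order with constants independent of the dimension $p$.

Section 2 states the main results and Section 3 gives examples. Section 4 proves the main theorem from three lemmas, and Section 5 concludes. The proofs of the lemmas and of the remaining results are in Sections A–E of the Supporting Information.

## 2 Main results

### 2.1 The key assumptions

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|F\|_q:=(\mathbb E|F|^q)^{1/q}$.

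The data are functions of innovations $\xi_t=(\varepsilon_t,\eta_t)$, $t\in\mathbb Z$, where all the $\varepsilon_t$ and $\eta_t$ are independent. Each $\varepsilon_t$ is standard normal in $\mathbb R^{d_0}$, and the $\eta_t$ are arbitrary. Let $D$ be the Malliavin derivative, that is, the gradient with respect to all coordinates of $\varepsilon=(\varepsilon_t)$ with $\eta=(\eta_t)$ held fixed. It takes values in a sequence space $\mathfrak H=\ell^2$. For integers $q\ge2$ we use the Sobolev norms
$$\|F\|_{(q)}:=\sum_{k=0}^q\|D^kF\|_q .$$

**Assumption 2.1.** For all $m\ge0$ and $1\le t\le n$ there is a function $Y^{(m)}(t)$ of $\xi_{t-m},\dots,\xi_{t+m}$ such that, for every $q$,
$$\|X(t)\|_{(q)}\le K_q,\qquad \|X(t)-Y^{(m)}(t)\|_{(q)}\le K_q(1+m)^{-q}.$$

Let $\mathbf X\in\mathbb R^{nd}$ be the stacked sample, and let $\mathcal R:=\operatorname{cov}(\mathbf X)$.

**Assumption 2.2.** For some $c_0>0$, we have $\mathcal R\ge c_0I$ and $\mathbb E\operatorname{cov}(V\mid\eta)\ge c_0I$.

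If no $\eta_t$ are present, the last condition just says that $\Sigma\ge c_0I$. Some smooth randomness is necessary, because discrete data are at total variation distance one from any continuous approximation. Section 3 shows that little of it is needed.

Throughout, we fix $\tau\in(0,1/2]$. Positive constants $C,c$ depend only on $d,d_0,\tau,c_0,(K_q)$ and on the orders of the moments, derivatives and cumulants involved. In particular, the model may change with $n$.

### 2.2 The upper bound for the general case

Let $G(1),\dots,G(n)$ be a centered Gaussian sequence with covariance matrix $\mathcal R$. Define $V^G,\Sigma^G,W^G$ from it as in (1.1).

**Theorem 2.3.** *Grant Assumptions 2.1 and 2.2, and let $1\le L\le n^{1-\tau}$. Then*
$$d_{\rm TV}(W,W^G)+d_{\rm W}(W,W^G)\le C\sqrt{L/n}. \tag{2.1}$$
*The bound remains true with $\Sigma^{-1/2}\sqrt n(\hat\gamma^*-\mathbb E\hat\gamma)$ in place of $W$.*

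Thus $V$ is distributed approximately as $\Sigma^{1/2}(\Sigma^G)^{-1/2}V^G$. Non-normality of the data affects the whole correlogram only through the fourth order cumulant term in $\Sigma$, and a linear map accounts for that term.

### 2.3 The bound for the normal approximation

Let $Z$ be standard normal in $\mathbb R^p$.

**Theorem 2.4.** *Under the conditions of Theorem 2.3,*
$$d_*(W,Z)\le \frac{CL}{\sqrt n},\qquad d_{\rm TV}(W,Z)\ge\frac{L^2}{L^2+Cn}-C\sqrt{L/n}.$$
*Hence $d_{\rm TV}(W,Z)\to0$ if and only if $L=o(\sqrt n)$, and $d_{\rm TV}(W,Z)\to1$ if $L/\sqrt n\to\infty$.*

**Remark 2.5.** The two rates can be read off the third cumulant tensor of $V$. Products of three covariances contribute about $L^2$ entries of size $n^{-1/2}$, located where one lag is nearly the sum of the other two. These entries destroy normality, but they are the same for $X$ and $G$. The terms that distinguish $X$ from $G$ contribute only about $L$ entries of that size.

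### 2.4 On the order of the bound

Neither the rate in (2.1) nor the exponent one in the range of $L$ can be improved.

**Proposition 2.6.** *Let $d=d_0=1$ and $X(t)=(\varepsilon_t^2-1)/\sqrt2$.*

*(i) For all large $n$ and $1\le L\le n^{1-\tau}$, both $d_{\rm TV}(W,W^G)$ and $d_{\rm W}(W,W^G)$ are at least $c\sqrt{L/n}$.*

*(ii) For $1\le L\le n/2$, we have $d_{\rm TV}(W,W^G)\ge cL/n$.*

## 3 Examples

### 3.1 Causal autoregressive and other linear processes

Let $d=1$ and $X(t)=\sum_{j\in\mathbb Z}\psi_je_{t-j}$. Suppose that

- $|\psi_j|$ decays faster than every power of $|j|$, and $\sum_j\psi_je^{{\rm i}j\omega}\ne0$ for all real $\omega$;
- the $e_t$ are i.i.d. with mean zero, variance one and finite moments of all orders;
- the law of $e_t$ dominates a positive multiple of Lebesgue measure on some interval.

The first condition holds for every causal AR(1) process and every causal and invertible ARMA process. Put $\hat\rho(k):=\hat\gamma(k)/\hat\gamma(0)$, with $0/0:=0$. Let $\hat\rho^G(k)$ be the same statistic under normal innovations.

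**Proposition 3.1.** *These processes satisfy Assumptions 2.1 and 2.2 for $L\le n/2$. For $1\le L\le n^{1-\tau}$, with $C$ depending on $\tau$ and on the process,*
$$d_{\rm TV}\big((\hat\rho(k))_{k=1}^L,\ (\hat\rho^G(k))_{k=1}^L\big)\le C\sqrt{L/n}.$$
*The same holds with empirical centering.*

For fixed $L$, it is classical that the limit law does not depend on the innovations (Bartlett, 1946; Anderson and Walker, 1964). Proposition 3.1 extends this to all events determined by $n^{1-\tau}$ lags. It covers partial autocorrelations, Yule–Walker coefficients, and orders selected from them. In particular, any test of independence based on $\hat\rho(1),\dots,\hat\rho(L)$ can be calibrated by simulating Gaussian noise. The error in its level is at most $C\sqrt{L/n}$, whatever the test.

### 3.2 Stochastic volatility

Let $d_0=2$ and $X(t)=e^{h_t}\varepsilon_{t,1}$, where $h_t$ is a centered causal AR(1) process driven by $(\varepsilon_{t,2})$. Truncating the moving average representation of $h_t$ gives Assumption 2.1. Given $(h_t)$, a symmetric quadratic form $\sum T_{uv}X(u)X(v)$ has variance $2\sum T_{uv}^2e^{2h_u+2h_v}$. The mean of this variance is at least $2\sum T_{uv}^2$, and $\mathcal R\ge I$. So Assumption 2.2 holds for $L\le n/2$.

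## 4 Proof of Theorem 2.3

Put
$$\beta:=\sqrt{L/n}\le n^{-\tau/2}.$$
The bounds are trivial for bounded $n$, so we assume $p<n/2$.

Append to each $\varepsilon_t$ independent standard normal components $\varepsilon^G_t\in\mathbb R^d$ and $\varepsilon_t^Z\in\mathbb R$, and let $D$ act on these too. We realize $G$ and $Z$ as
$$\mathbf G=\mathcal R^{1/2}(\varepsilon_t^G)_{t=1}^n,\qquad Z_i=\sqrt{2/n}\sum_{t=1}^n\cos\big(\pi i(t-\tfrac12)/n\big)\,\varepsilon^Z_t .$$
For $\theta\in[0,\pi/2]$, let $X_\theta:=X\sin\theta+G\cos\theta$, and define $V_\theta,\Sigma_\theta$ from $X_\theta$. Every $X_\theta$ has covariance matrix $\mathcal R$.

Denote by $\kappa_j(U)$ the tensor of joint cumulants of order $j$ of a random vector $U$. Its operator norm is that of the associated map $\mathbb R^p\to(\mathbb R^p)^{\otimes(j-1)}$.

**Lemma 4.1.** *The sequences $X_\theta$ satisfy Assumptions 2.1 and 2.2 uniformly in $\theta$. For every $j\ge2$,*
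$$\|\kappa_j(V_\theta)\|_{\rm op}\le C\beta^{j-2},\qquad |\partial_\theta\kappa_j(V_\theta)|\le C\beta^{j-2}.$$

We call a random vector *regular* if it has the form
$$U=AV_\theta+BZ+R, \tag{4.1}$$
where $A,B$ are deterministic $p\times p$ matrices, $R$ is random, and
$$\|A\|_{\rm op}+\|B\|_{\rm op}\le C,\qquad AA^\top+BB^\top\ge cI,\qquad \|R\|_{(q)}\le C\beta\ \text{ for every }q.$$
Here $R$ may also depend on further variables that are independent of $\xi$ and held fixed by $D$. The same applies to $F$ in the next lemma.

We call a smooth function $\phi$ *moderate* if $|\nabla^r\phi(x)|\le C_r(n+|x|)^{C_r}$ for every $r\ge0$. Constants written $C_\phi$ may depend on the sequence $(C_r)$. Let $Z'$ be a standard normal vector in $\mathbb R^p$, independent of everything else.

**Lemma 4.2.** *Let $U$ be regular.*

*(i) For each $r$ there is a $q$ with the following property. For every Euclidean space $E$, every moderate $\phi:\mathbb R^p\to E$ and every random tensor $F\in E\otimes(\mathbb R^p)^{\otimes r}$,*
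$$|\mathbb E\langle F,\nabla^r\phi(U)\rangle|\le\|F\|_{(q)}\big(C\|\phi(U)\|_2+C_\phi n^{-2}\big).$$

*(ii) $d_*(U,U+Z'/n)\le C\beta$.*

*(iii) $d_*(U,U-R)\le C\beta$.*

**Lemma 4.3.** *Let $U_s=A_sV_{\theta(s)}+B_sZ$, $0\le s\le\pi/2$, be regular uniformly in $s$. Suppose that $\theta(s),A_s,B_s$ have continuous derivatives, bounded by $C$ in operator norm. Put*
$$N:=\lceil10/\tau\rceil,\qquad \Lambda:=\max_{2\le j\le N}\sup_s|\partial_s\kappa_j(U_s)|.$$
*Then, for every moderate real function $f$ with $|f(x)|\le C_f(n+|x|)^3$,*
$$|\mathbb Ef(U_{\pi/2})-\mathbb Ef(U_0)|\le C\Lambda\sup_s\min\{\|f(U_s)\|_2,\|\nabla f(U_s)\|_2\}+C_f/n .$$

**Proof of Theorem 2.3.** Consider first any path as in Lemma 4.3. Let $h$ be a test function from (1.2), with $h(0)=0$ in the Lipschitz case, and put $f(x):=\mathbb Eh(x+Z'/n)$.

**Bound for the smoothing error.** By Lemma 4.2(ii), $|\mathbb Eh(U_s)-\mathbb Ef(U_s)|\le C\beta$ for every $s$.

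**Bound along the path.** The function $f$ satisfies the conditions of Lemma 4.3 uniformly in $h$, and either $|f|\le1$ or $|\nabla f|\le1$. Therefore
$$d_*(U_0,U_{\pi/2})\le C(\Lambda+\beta). \tag{4.2}$$

**Bound for $\Lambda$.** Take $U_s=A_sV_s$ with $A_s=\Sigma_s^{-1/2}$. This path joins $W^G$ to $W$. Lemma 4.1 gives $cI\le\Sigma_s\le CI$ and $|\partial_s\Sigma_s|\le C$. Differentiating
$$A_s=\frac1\pi\int_0^\infty(\Sigma_s+uI)^{-1}u^{-1/2}\,du$$
shows that $|\partial_sA_s|\le C$. We have $\kappa_2(U_s)=I$ for all $s$. For $j\ge3$, we have $\kappa_j(U_s)=A_s^{\otimes j}\kappa_j(V_s)$, so
$$|\partial_s\kappa_j(U_s)|\le C|\partial_sA_s|\,\|\kappa_j(V_s)\|_{\rm op}+C|\partial_s\kappa_j(V_s)|\le C\beta^{j-2}.$$
Thus $\Lambda\le C\beta$, and (4.2) gives (2.1).

**Bound for the effect of centering.** Each coordinate of $n^2(\hat\gamma^*-\hat\gamma)$ is a linear combination, with bounded coefficients, of three products of two partial sums of the data. By Lemma B.1, these partial sums have Sobolev norms $O(\sqrt n)$. Hence
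$$\|\sqrt n(\hat\gamma^*-\hat\gamma)\|_{(q)}\le C\beta, \tag{4.3}$$
and Lemma 4.2(iii) completes the proof. $\square$

## 5 Discussion

The joint law of the first $L$ empirical covariances passes through two regimes. Below $\sqrt n$ lags it is asymptotically normal. From there up to $n^{1-\tau}$ lags it is not normal, but it is still determined by the second and fourth order moments of the data. In both regimes, the correlogram of a Gaussian process approximates it with error $O(\sqrt{L/n})$. Proposition 2.6 shows that this approximation can fail for $L$ proportional to $n$. We leave open whether it holds for every $L=o(n)$, and how few moments suffice for a given $\tau$.

# Supporting Information

We use two standard facts about functions of $\varepsilon$ with values in a separable Hilbert space $E$. Their constants do not depend on $E$, and we apply them conditionally on the variables that $D$ holds fixed.

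- **Poincaré inequality** (Pisier, 1986). For $q\ge2$, $\|F-\mathbb EF\|_q\le C_q\|DF\|_q$.
- **Continuity of the divergence** (Nualart, 2006, Proposition 1.5.7). The adjoint $\delta$ of $D$ maps $E\otimes\mathfrak H$-valued variables to $E$-valued ones, and $\|\delta(u)\|_{(q)}\le C_q\|u\|_{(q+1)}$.

## A Proof of Lemma 4.1

**Preliminaries.** Suppose that $t_1,\dots,t_r$ have diameter $\Delta>0$. Then they split into two groups at distance at least $\Delta/r$, so the corresponding joint cumulant of $Y^{(m)}$ vanishes if $2m<\Delta/r$. Assumption 2.1 therefore gives, for every $q$,
$$|\operatorname{cum}(X_{a_1}(t_1),\dots,X_{a_r}(t_r))|\le C(1+\Delta)^{-q}. \tag{A.1}$$
In particular, the sum of the left-hand side over all but one of the times is bounded. For deterministic vectors $b_t$, the cumulant of order $r$ of $\sum_tb_t^\top X(t)$ is thus at most $C\sum_t|b_t|^r$ in absolute value. Hence
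$$\Big\|\sum_tb_t^\top X(t)\Big\|_q\le C\Big(\sum_t|b_t|^2\Big)^{1/2}. \tag{A.2}$$

For $x\in\mathbb R^p$ we can write
$$\langle V,x\rangle=n^{-1/2}\big(\mathbf X^\top T\mathbf X-\mathbb E\,\mathbf X^\top T\mathbf X\big). \tag{A.3}$$
Here $T=T(x)$ is a symmetric block Toeplitz matrix. Its $d\times d$ blocks $x_{u-v}$ satisfy $x_k=0$ for $|k|>L$ and $|x|^2/2\le\sum_k|x_k|^2\le|x|^2$. Since $L\le n/2$,
$$\operatorname{tr}\big[(T\mathcal R)^2\big]\ge c_0^2\operatorname{tr}T^2\ge cn|x|^2. \tag{A.4}$$

**The assumptions along the path.** Let $\Pi$ be block diagonal with blocks $tI_d$, $1\le t\le n$. By (A.1), $\mathcal R$ and all its iterated commutators with $\Pi$ have bounded operator norm. The identity
$$[\Pi,(z-\mathcal R)^{-1}]=(z-\mathcal R)^{-1}[\Pi,\mathcal R](z-\mathcal R)^{-1}$$
and Cauchy's formula on a contour around $[c_0,C]$ give the same property for $\mathcal R^{1/2}$. The entries of $\mathcal R^{1/2}$ therefore decay faster than every power of the distance to the diagonal. So $G$ and $X_\theta$ satisfy Assumption 2.1.

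Next,
$$\langle V_\theta,x\rangle=\sin^2\theta\,\langle V,x\rangle+\cos^2\theta\,\langle V^G,x\rangle+\sin(2\theta)\,n^{-1/2}\mathbf X^\top T\mathbf G .$$
Given $\eta$, the three terms are uncorrelated. Also $\operatorname{var}\langle V^G,x\rangle=2n^{-1}\operatorname{tr}[(T\mathcal R)^2]\ge c|x|^2$. This proves Assumption 2.2 for $X_\theta$.

**The cumulants.** An entry of $\kappa_j(V)$, at lags $k_1,\dots,k_j$, equals $n^{-j/2}$ times the sum over $t_1,\dots,t_j$ of the joint cumulant of the products $X_{a_i}(t_i+k_i)X_{b_i}(t_i)$. Arrange the $2j$ factors in $j$ rows. By Theorem 2.3.2 of Brillinger (1975), this joint cumulant is a sum over the partitions $\nu$ that connect all rows. Each summand is the product of the cumulants of the blocks of $\nu$. Partitions with a singleton contribute zero.

Fix $\nu$, with $b$ blocks, and fix the component indices. Let $e(k_1,\dots,k_j)$ be the sum over the times of the absolute value of this product. We claim that
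$$\max_{k_1,\dots,k_j}e\le Cn,\qquad \sum_{k_1,\dots,k_j}e\le CnL^{b-1}. \tag{A.5}$$
Order the blocks so that the first meets row 1 and each later block shares a row with an earlier one.

For the first bound, fix $t_1$ and go through the blocks in reverse order. At each block, sum over the $t_i$, $i\ne1$, of the rows that first appear in it. One argument of the block is held fixed, so by (A.1) each step costs a constant. The sum over $t_1$ gives the factor $n$.

For the second bound, sum over all $2j$ times, again block by block in reverse order. Each block other than the first has an argument within distance $L$ of an argument of an earlier block, so it costs $CL$. The first block costs $Cn$. This proves (A.5).

By (A.5), the tensor $\kappa_\nu$ contributed by $\nu$ satisfies $|\kappa_\nu|^2\le Cn^{2-j}L^{b-1}$. If $\nu$ is not a pairing, then $b\le j-1$, and so $|\kappa_\nu|\le C\beta^{j-2}$.

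If $\nu$ is a pairing, its $j$ covariances join the rows in a cycle. For fixed $k_2,\dots,k_j$, summing over $k_1$ opens the cycle at row 1, so $\sum_{k_1}e\le Cn$. For fixed $k_1$, follow the cycle from row 1. Each of the next $j-2$ rows costs $CL$, and both times in the last row are summed against covariances. So $\sum_{k_2,\dots,k_j}e\le CnL^{j-2}$. Schur's test gives $\|\kappa_\nu\|_{\rm op}\le C\beta^{j-2}$.

Finally, passing from $X$ to $X_\theta$ preserves covariances and multiplies cumulants of order $r\ge3$ by $\sin^r\theta$. So the contributions of the pairings do not depend on $\theta$, and every other $\kappa_\nu$ is multiplied by a power of $\sin\theta$. Both bounds of the lemma follow. $\square$

## B Local sums

Put $w_t:=(1+\operatorname{dist}(t,[1,n]))^{-2}$, so that $w_t\le1$ and $\sum_tw_t\le Cn$. We call a real random variable a *local sum* if it can be written as $F=\sum_\iota F_\iota$ with the following properties. Each $F_\iota$ depends only on $(\xi_t)_{t\in I_\iota}$ for a finite nonempty set $I_\iota$, and
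$$\sum_{\iota:\,t\in I_\iota}|I_\iota|^q\|F_\iota\|_{(q)}\le C_qw_t\qquad\text{for all }t\text{ and }q. \tag{B.1}$$

We need three operations. First,
$$P_tF:=\mathbb E[F\mid\xi_r,\ r\le t]-\mathbb E[F\mid\xi_r,\ r<t].$$
Second, $\Delta_tF$ is the change in $F$ when $\xi_t$ is replaced by an independent copy $\xi_t'$, which $D$ holds fixed. Third, for $k\ge1$, $S_t^kF$ is the sum of the absolute values of those entries of $D^kF$ whose first index belongs to time $t$.

**Lemma B.1.** *(a) Partial sums of the $X_a(t)$ are local sums. So are the coordinates of $\sqrt nV_\theta$, $\sqrt n\,\partial_\theta V_\theta$ and $\sqrt nZ$.*

*(b) A local sum $F$ satisfies*
$$\|P_tF\|_{(q)}+\|\Delta_tF\|_{(q)}+\|S_t^kF\|_q\le Cw_t,\qquad \|F\|_{(q)}\le Cn,\qquad\|F-\mathbb EF\|_{(q)}\le C\sqrt n .$$

*(c) If $F^0,\dots,F^r$ are local sums, then so is $\sum_tP_tF^0\,\mathbb E[\Delta_tF^1\cdots\Delta_tF^r\mid\xi]$.*

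*Proof.* (a) Write $X(u)=\sum_{m\ge0}(Y^{(m)}(u)-Y^{(m-1)}(u))$ with $Y^{(-1)}=0$, and expand $G$ in the same way. A centered sum of lagged products becomes a sum of centered terms indexed by $(u,m,m')$. Such a term involves at most $2(m+m'+1)$ innovations, and its Sobolev norms decay faster than every power of $m+m'$. For given $m,m'$, a time $t$ is involved in at most $2(m+m'+1)$ terms, and in none unless $\max(m,m')\ge\operatorname{dist}(t,[1,n])$. This gives (B.1). The linear cases follow in the same way.

(b) Both $P_tF_\iota$ and $\Delta_tF_\iota$ vanish unless $t\in I_\iota$. Resampling or integrating out innovations does not increase Sobolev norms. Moreover, $D^kF_\iota$ has at most $C|I_\iota|^k$ nonzero entries. The first two bounds now follow from (B.1). The third follows from Burkholder's inequality for $F-\mathbb EF=\sum_tP_tF$ and from $|D^kF|^2\le\sum_t(S_t^kF)^2$.

(c) Expand the expression into terms indexed by $(t,\iota_0,\dots,\iota_r)$ with $t\in\bigcap_iI_{\iota_i}$. Such a term depends only on the innovations in $\bigcup_iI_{\iota_i}$, a set of size at most $(r+1)\prod_i|I_{\iota_i}|$. By Leibniz's rule and Hölder's inequality, its norm $\|\cdot\|_{(q)}$ is at most $C\prod_i\|F^i_{\iota_i}\|_{((r+1)q)}$. To verify (B.1) at a time $s$, choose $i$ with $s\in I_{\iota_i}$. Summing over the other indices $\iota_l$ costs a constant. Summing over $t$ costs $|I_{\iota_i}|$. The remaining sum over $\iota_i$ is at most $Cw_s$. $\square$

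## C Proof of Lemma 4.2

We call a random operator $\Phi:E_1\to E_2$ between Hilbert spaces *tame* if, for all $k\ge0$ and $q$, the operator norm of
$$D^k\Phi:E_1\to\mathfrak H^{\otimes k}\otimes E_2$$
is bounded by $C$ in $L^q$. By Leibniz's rule, sums and compositions of tame operators are tame, as is $I\otimes\Phi$. Also, $\|\Phi F\|_{(q)}\le C\|F\|_{(2q)}$. Tameness of the adjoint has to be checked separately.

For a random vector $U$, define $\mathsf J_U:\mathbb R^p\to\mathfrak H$ by $\mathsf J_Ux=D\langle U,x\rangle$. Let $\Gamma_U:=\mathsf J_U^*\mathsf J_U$ be its Malliavin matrix. In Steps 1–3 we write $X,V$ for $X_\theta,V_\theta$, as Lemma 4.1 permits.

**Step 1: concentration in operator norm.** Let $M^{(k)}$ be the $nd\times nd$ Gram matrix of the tensors $D^kX_a(u)$. In particular, $M^{(0)}=\mathbf X\mathbf X^\top$. For $k\ge1$, the derivatives of $Y^{(m)}(u)$ and $Y^{(m)}(v)$ are orthogonal when $|u-v|>2m$. So the $d\times d$ blocks of $M^{(k)}$ satisfy
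$$\|M^{(k)}_{uv}\|_q\le C(1+|u-v|)^{-2}. \tag{C.1}$$
Fix $k\ge1$, and let $Q$ be the symmetric $p\times p$ matrix of the quadratic form
$$x\mapsto n^{-1}(T(x)\mathbf X)^\top M^{(k)}\,T(x)\mathbf X .$$
By (A.2) and (C.1), $\mathbb EQ\le CI$. We claim that, for every $q$,
$$\big\|\,\|Q-\mathbb EQ\|_{\rm op}\big\|_q\le Cn^{-\tau/4}. \tag{C.2}$$

Put $\alpha=\tau/24$, $m=\lceil n^\alpha\rceil$ and $\ell=\lceil n^{1-\tau}\rceil$, so that $\ell\ge\max(L,m)$. Replacing $X$ by $Y=Y^{(m)}$ changes $Q$ by less than any power of $1/n$ in every $L^q$. We make this replacement.

Divide $\{1,\dots,n\}$ into consecutive intervals $I_j$ of length $\ell$, the last possibly shorter. Let $Q_j$ be the part of the form coming from the blocks $M^{(k)}_{uv}$ with $u\in I_j$. It depends only on innovations within distance $4\ell$ of $I_j$. So the $Q_j$ with $j$ in a fixed residue class modulo 10 are independent.

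Let $I_j'$ be the $3\ell$-neighbourhood of $I_j$ in $\{1,\dots,n\}$. Multiplication by $T(x)$ is a convolution, so Parseval's identity gives
$$\|Q_j\|_{\rm op}\le\frac{Cm}{n}\,\max_u|D^kY(u)|^2\,\sup_\omega\Big|\sum_{v\in I_j'}Y(v)e^{{\rm i}v\omega}\Big|^2 .$$
Since all moments are bounded, $\|\max_u|D^kY(u)|\|_q\le Cn^\alpha$. By Nikolskii's inequality, the supremum of a trigonometric polynomial of degree at most $n$ is at most $Cn^{1/r}$ times its $L^r(d\omega)$ norm. Taking $r$ large and using (A.2), the supremum of the modulus above has $L^q$ norm at most $Cn^\alpha\sqrt\ell$. Hence $\|\,\|Q_j\|_{\rm op}\|_q\le Cn^{5\alpha}\ell/n$.

Take an even $q\ge1/\alpha$, and expand $\mathbb E\operatorname{tr}[(\sum_j(Q_j-\mathbb EQ_j))^q]$, with $j$ running through one residue class. Terms in which some index occurs exactly once vanish. The result is therefore at most
$$Cp\,(n/\ell)^{q/2}(n^{5\alpha}\ell/n)^q .$$
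Its $q$th root is at most $Cn^{6\alpha-\tau/2}=Cn^{-\tau/4}$. This proves (C.2).

**Step 2: $\mathsf J_V$ is tame.** By (A.3) and Leibniz's rule, $D^k\langle V,x\rangle$ is a sum of $2^k$ terms. Their squared norms have the form
$$n^{-1}\operatorname{tr}\big(M^{(i)}TM^{(k-i)}T\big),\qquad 0\le i\le k.$$
For $i\in\{0,k\}$ this equals $x^\top Qx$, which Step 1 controls.

For $0<i<k$, we use that a symmetric matrix is dominated by the diagonal matrix of its absolute row sums. By (C.1), both Gram matrices are thus dominated by a matrix $\operatorname{diag}(\mu_uI_d)$ with $\|\mu_u\|_q\le C$. The squared norm is then at most
$$n^{-1}\sum_{u,v}\mu_u\mu_v|x_{u-v}|^2\le|x|^2\,n^{-1}\sum_u\mu_u^2 ,$$
and the last factor is bounded in every $L^q$.

**Step 3: $\mathsf J_V^*$ is tame.** Its operator norm equals that of $\mathsf J_V$. For $k\ge2$, view the symmetric tensor $D^kV_i$ as a map $\mathfrak H\to\mathfrak H^{\otimes(k-1)}$. By Schur's test, its norm is at most $\sup_tS_t^kV_i$. By Lemma B.1(b), this supremum has $L^q$ norm at most $Cn^{-1/2+1/q}$. Summing squares over $i\le p$ gives
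$$\big\|\,\|D^{k-1}\mathsf J_V^*\|_{\rm op}\big\|_q\le C\beta n^{1/q},$$
which is bounded for $q\ge2/\tau$.

**Step 4: inversion of the Malliavin matrix.** Let $U$ be as in (4.1). Then
$$\mathsf J_U=\mathsf J_{V_\theta}A^\top+\mathsf J_ZB^\top+\mathsf J_R .$$
The operator $\mathsf J_Z$ is a deterministic isometry whose range is orthogonal to that of $\mathsf J_{V_\theta}$. The operator $\mathsf J_R$ and its derivatives have Hilbert–Schmidt norms $O(\beta)$ in every $L^q$. Hence $\mathsf J_U$, $\mathsf J_U^*$ and $\Gamma:=\Gamma_U$ are tame.

Put $\bar\Gamma:=A(\mathbb E\Gamma_{V_\theta})A^\top+BB^\top$. The Poincaré inequality gives $\mathbb E\Gamma_{V_\theta}\ge c\,\mathbb E\operatorname{cov}(V_\theta\mid\eta)$. So $\bar\Gamma\ge c_1I$ for a constant $c_1>0$. Since $\Gamma_{V_\theta}=4Q$ for $k=1$, (C.2) yields
$$\big\|\,\|\Gamma-\bar\Gamma\|_{\rm op}\big\|_q\le Cn^{-\tau/4}.$$

Let $r_0=\lceil4/\tau\rceil$. Choose a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$. Define
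$$\Theta:=\operatorname{tr}\big[(2(\Gamma-\bar\Gamma)/c_1)^{2r_0}\big],\qquad\chi:=\zeta(\Theta).$$
Then $\|\Theta\|_q\le C/n$ for every $q$. So $\mathbb P(\Theta>1/2)$ decays faster than every power of $n$. Outside this event, $1-\chi$ and its derivatives vanish, while the Sobolev norms of $\Theta$ grow at most polynomially in $n$. Thus
$$\|1-\chi\|_{(q)}\le C_{q,a}\,n^{-a}\qquad\text{for all }q\text{ and }a. \tag{C.3}$$

On $\{\Theta\le1\}$ we have $\Gamma\ge c_1I/2$. Repeated use of $D(\Gamma^{-1})=-(I\otimes\Gamma^{-1})(D\Gamma)\Gamma^{-1}$, together with (C.3), shows that $\chi\Gamma^{-1}$ is tame. Therefore $\Phi:=\chi\mathsf J_U\Gamma^{-1}$ is tame, and $\mathsf J_U^*\Phi=\chi I$.

**Step 5: integration by parts.** By the chain rule, $D\phi(U)=(I\otimes\mathsf J_U)\nabla\phi(U)$. So, for $F\in E\otimes\mathbb R^p$,
$$\mathbb E\big[\chi\langle F,\nabla\phi(U)\rangle\big]=\mathbb E\langle F',\phi(U)\rangle,\qquad F':=\delta\big((I\otimes\Phi)F\big). \tag{C.4}$$
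Moreover, $\|F'\|_{(q)}\le C\|F\|_{(2q+2)}$.

For (i), apply (C.4) successively to $\nabla^{r-1}\phi,\dots,\phi$. By (C.3), each term containing $1-\chi$ is at most $C_\phi n^{-2}\|F\|_{(q)}$, for a suitable $q=q(r)$. The Cauchy–Schwarz inequality bounds the final term.

For (ii), take $F=y$ deterministic and integrate (C.4) along a segment. For smooth compactly supported $h$, this gives
$$|\mathbb E[\chi(h(U+y)-h(U))]|\le C|y|\sup|h| .$$
Together with (C.3), it shows that $d_{\rm TV}(U,U+y)\le C|y|+C/n$. Now average over $y=Z'/n$, using $\mathbb E|Z'/n|\le C\beta$. The latter bound also gives the claim for $d_{\rm W}$.

For (iii), the bound for $d_{\rm W}$ is immediate. For $d_{\rm TV}$, part (ii) reduces the claim to moderate $f$ with $|f|\le1$. The vectors $U-uR$, $0\le u\le1$, are regular. So (i) gives $|\partial_u\mathbb Ef(U-uR)|\le C\beta$. $\square$

## D Proof of Lemma 4.3

Fix $s$, and write $U=U_s$ and $\dot U=\partial_sU_s$.

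We say that a random tensor $F\in(\mathbb R^p)^{\otimes j}$ is *of class $j$* if $n^{j/2}F$ is the image of an array of at most $CL^j$ local sums under a deterministic linear map of norm at most $C$. By Lemma B.1, $U$ and $\dot U$ are of class 1. By the same lemma, a tensor $F$ of class $j$ satisfies
$$|\mathbb EF|\le Cn\beta^j,\qquad \|P_tF\|_{(q)}+\|\Delta_tF\|_{(q)}\le Cw_t\beta^j. \tag{D.1}$$

Let $F$ be of class $j\le N$. The vector $U+\Delta_tU$ does not depend on $\xi_t$, and $P_tF$ integrates to zero over $\xi_t$. Since $F-\mathbb EF=\sum_tP_tF$, it follows that
$$\mathbb E\langle F,\nabla^jf(U)\rangle=\langle\mathbb EF,\mathbb E\nabla^jf(U)\rangle-\sum_t\mathbb E\big\langle P_tF,\nabla^jf(U+\Delta_tU)-\nabla^jf(U)\big\rangle .$$
Taylor's formula turns this into
$$\mathbb E\langle F,\nabla^jf(U)\rangle=\langle\mathbb EF,\mathbb E\nabla^jf(U)\rangle+\sum_{r=1}^{N-j}\mathbb E\langle F_r,\nabla^{j+r}f(U)\rangle-\mathcal E, \tag{D.2}$$
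where
$$F_r:=-\frac1{r!}\sum_tP_tF\otimes\mathbb E\big[(\Delta_tU)^{\otimes r}\mid\xi\big]$$
and
$$\mathcal E:=\sum_t\int_0^1\frac{(1-u)^{N-j}}{(N-j)!}\,\mathbb E\big\langle P_tF\otimes(\Delta_tU)^{\otimes(N+1-j)},\nabla^{N+1}f(U+u\Delta_tU)\big\rangle\,du .$$

By Lemma B.1(c), $F_r$ is of class $j+r$. By (D.1), the vectors $U+u\Delta_tU$ are regular, uniformly in $t$ and $u$. Also, $\|f(U+u\Delta_tU)\|_2\le C_fn^3$. Lemma 4.2(i), (D.1) and the choice of $N$ give
$$|\mathcal E|\le C_fn^4\beta^{N+1}\le C_f/n .$$

Start with $F=\dot U$, and apply (D.2) again to each $F_r$ that appears. The class increases at each step, so the procedure ends after a bounded number of steps. We obtain
$$\partial_s\mathbb Ef(U_s)=\mathbb E\langle\dot U,\nabla f(U)\rangle=\sum_{j=1}^N\langle c_j,\mathbb E\nabla^jf(U)\rangle+\mathcal E',\qquad|\mathcal E'|\le C_f/n. \tag{D.3}$$
The $c_j$ are deterministic tensors, which we may take to be symmetric. They do not depend on $f$, and $|c_j|\le Cn$.

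It remains to identify the $c_j$. If $f$ is a polynomial of degree at most $N$, then $\mathcal E'=0$. For such $f$, differentiating the formula for moments in terms of cumulants gives
$$\partial_s\mathbb Ef(U_s)=\sum_{j=1}^N\frac1{j!}\langle\partial_s\kappa_j(U_s),\mathbb E\nabla^jf(U_s)\rangle .$$
Comparing the two identities for homogeneous polynomials of degrees $1,\dots,N$ in turn shows that $c_j=\partial_s\kappa_j(U_s)/j!$. Thus $c_1=0$, and $|c_j|\le\Lambda$ for $j\ge2$.

Finally, apply Lemma 4.2(i) to each term of (D.3), with $F=c_j$ and either $\phi=f$ or $\phi=\nabla f$. Integration over $s$ proves the lemma. $\square$

## E Additional proofs

We use the following elementary bound. If real random variables $\xi,\xi'$ have variances at most $v$ and means that differ by $\mu$, then
$$d_{\rm TV}(\xi,\xi')\ge\frac{\mu^2}{\mu^2+4v}. \tag{E.1}$$
Indeed, after centering at the midpoint of the means, the Cauchy–Schwarz inequality gives $\mu^2\le2d_{\rm TV}(\xi,\xi')(2v+\mu^2/2)$.

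### E.1 Proof of Theorem 2.4

**Upper bound.** Take $U_s=W\sin s+Z\cos s$. Its covariance matrix is constant. For $j\ge3$, Lemma 4.1 gives
$$|\partial_s\kappa_j(U_s)|\le C|\kappa_j(V)|\le C\sqrt p\,\beta^{j-2}\le CL/\sqrt n .$$
Now apply (4.2).

**Lower bound.** By Theorem 2.3, it suffices to show that $d_{\rm TV}(W^G,Z)\ge L^2/(L^2+Cn)$.

We first bound the third cumulant from below. The $n\times n$ matrix
$$T_\omega:=\Big(\big(1-\tfrac{|u-v|}{L+1}\big)_+\cos((u-v)\omega)\Big)_{u,v}$$
is positive semidefinite, since it is an entrywise product of two such matrices. Its trace is $n$. Choose $x_\omega\in\mathbb R^p$ so that $\sqrt n\langle V^G,x_\omega\rangle$ is the centered quadratic form of $T_\omega$ in $(G_1(t))_{t\le n}$. Let $\mathcal R_1\ge c_0I$ be the covariance matrix of the latter vector. Then
$$\langle\kappa_3(V^G),x_\omega^{\otimes3}\rangle=8n^{-3/2}\operatorname{tr}\big[(T_\omega\mathcal R_1)^3\big]\ge cn^{-3/2}\operatorname{tr}T_\omega^3\ge cn^{-5/2}(\operatorname{tr}T_\omega^2)^2 .$$

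Average over $\omega\in[0,2\pi]$. The average of $\operatorname{tr}T_\omega^2$ is at least $cnL$, so the average of the right-hand side is at least $cL^2/\sqrt n$. The average of $x_\omega^{\otimes3}$ has bounded entries, which vanish unless one lag is the sum of the other two. Its norm is therefore at most $CL$. Since $\Sigma^G\le CI$, we conclude that
$$\mu:=|\kappa_3(W^G)|\ge cL/\sqrt n .$$

Put $K=\kappa_3(W^G)/\mu$ and
$$h(x):=\langle K,x^{\otimes3}\rangle-3\sum_{i,j}K_{ijj}x_i .$$
Then $\mathbb Eh(W^G)=\mu$, $\mathbb Eh(Z)=0$ and $\operatorname{var}h(Z)=6$. Both $\nabla h(W^G)$ and $\nabla^2h(W^G)$ are centered, and $|\nabla^3h|=6$. Three applications of the Poincaré inequality, together with the tameness of $\mathsf J_{W^G}$, give
$$\|h(W^G)-\mu\|_2\le C\|\nabla h(W^G)\|_4\le C\|\nabla^2h(W^G)\|_8\le C .$$
The claim follows from (E.1). $\square$

### E.2 Proof of Proposition 2.6

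For each $\theta$, the variables $X_\theta(t)$ are i.i.d. and centered, so $\Sigma_\theta$ is diagonal. Both assumptions hold, with no $\eta_t$ present. For $k\ge1$,
$$W_k=(n-k)^{-1/2}\sum_{t=1}^{n-k}X(t+k)X(t).$$
Only three identical summands contribute to the third moment. Since $(\mathbb EX(t)^3)^2=8$, we get $\mathbb EW_k^3=8(n-k)^{-1/2}$, whereas $\mathbb E(W_k^G)^3=0$. For $h(x):=L^{-1/2}\sum_{k=1}^L(x_k^3-3x_k)$, it follows that
$$\mathbb Eh(W)-\mathbb Eh(W^G)\ge8\beta. \tag{E.2}$$

(i) Use the path $U_s=\Sigma_s^{-1/2}V_s$, for which $\Lambda\le C\beta$. By Lemma B.1, its coordinates have bounded moments of all orders. Hence $\|\nabla h(U_s)\|_8\le C$. As $|\mathbb Eh(U_s)|\le C$, the Poincaré inequality and tameness give $\|h(U_s)\|_4\le C$.

For $M\ge1$, put $\zeta_M(y)=M\sin(y/M)$, so that $|y-\zeta_M(y)|\le y^2/M$. Apply Lemma 4.3 to $f=h-\zeta_M\circ h$, for which $\|f(U_s)\|_2\le C/M$. With (E.2), this gives
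$$8\beta\le2M\,d_{\rm TV}(W,W^G)+C\beta/M+C_M/n .$$
Next, let $h_M(x)=L^{-1/2}\sum_k(\zeta_M(x_k)^3-3x_k)$. This function is $6M^2$-Lipschitz, and $\|\nabla(h-h_M)(U_s)\|_2\le C/M$. Lemma 4.3 now gives
$$8\beta\le6M^2\,d_{\rm W}(W,W^G)+C\beta/M+C_M/n .$$
Choose first $M$ and then $n$ large, and recall that $\beta\ge n^{-1/2}$.

(ii) The first bound in (A.5) does not restrict $L$. So the joint cumulants of order $j$ of the $W_k$ are $O(n^{1-j/2})$. For $k\ne l$, expand $\mathbb E[(W_k^3-3W_k)(W_l^3-3W_l)]$ in cumulants. The linear terms cancel the partitions containing a pair from the same factor, and $\operatorname{cov}(W_k,W_l)=0$. Only a sixth cumulant and products of two third cumulants remain, so the expectation is $O(1/n)$. Hence $\mathbb Eh(W)^2\le C$, and likewise $\mathbb Eh(W^G)^2\le C$. Now combine (E.1) and (E.2). $\square$

### E.3 Proof of Proposition 3.1

**The assumptions.** We split the innovations as in Bally and Caramellino (2019). Write
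$$e_t=b_t\upsilon(\varepsilon_t)+(1-b_t)r_t,\qquad \eta_t=(b_t,r_t).$$
Here $b_t$ is Bernoulli with positive mean, and $r_t$ carries the rest of the distribution. The function $\upsilon$ is an affine function of the normal distribution function, chosen so that $\upsilon(\varepsilon_t)$ is uniform on the given interval. Truncating the filter gives Assumption 2.1. The spectral density is bounded below, so $\mathcal R\ge cI$.

By (A.3), $\sqrt n\langle V,x\rangle$ is a centered symmetric form $\sum a_{uv}e_ue_v$. By (A.4), $\sum a_{uv}^2=\operatorname{tr}[(T\mathcal R)^2]\ge cn|x|^2$. Consider the Hoeffding decomposition of this form given $\eta$. The term of a pair $u\ne v$ has variance at least $ca_{uv}^2b_ub_v$. The term of a single index $u$ is, up to a constant, $a_{uu}e_u^2+\lambda_ue_u$, where $\lambda_u$ is determined by $\eta$. Its variance is at least $ca_{uu}^2b_u$, because the square is not an affine function on an interval. Taking expectations proves Assumption 2.2.

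**The bound.** Let $\kappa$ be the fourth cumulant of $e_t$, and let $g:=(\gamma(k))_{k=0}^L$ be the vector of population autocovariances. Define $g_t(k):=\sum_{u=1}^{n-k}\psi_{u+k-t}\psi_{u-t}$. Then
$$\Sigma_\theta=\Sigma^G+\kappa\sin^4\theta\;\frac1n\sum_{t\in\mathbb Z}g_tg_t^\top .$$
The decay of $(\psi_j)$ gives
$$|g|\le C,\qquad|\mathbb E\hat\gamma-g|\le C/n,\qquad\sum_t\big|g_t-g\,\mathbf 1\{1\le t\le n\}\big|\le C .$$
Hence $|n^{-1}\sum_tg_tg_t^\top-gg^\top|\le C/n$.

Consider the path
$$U_s:=V_s+\sigma_sZ_1g,\qquad\sigma_s:=(1+|\kappa|-\kappa\sin^4s)^{1/2}.$$
Its covariance matrix has derivative of norm at most $C/n$. For $j\ge3$, its cumulants are those of $V_s$. By Lemma 4.1 and (4.2), $d_{\rm TV}(U_0,U_{\pi/2})\le C\beta$.

Let $\hat\gamma_s$ be computed from $X_s$. Its mean $\mathbb E\hat\gamma$ does not depend on $s$, and
$$\sqrt n\big\{(1+\sigma_sZ_1/\sqrt n)\,\hat\gamma_s-\mathbb E\hat\gamma\big\}=U_s+\sigma_sZ_1(\hat\gamma_s-g).$$
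By Lemma B.1, the last term has Sobolev norms $O(\beta)$. Lemma 4.2(iii) then shows that the vectors $(1+\sigma_sZ_1/\sqrt n)\hat\gamma_s$ at $s=0$ and $s=\pi/2$ are within $C\beta$ in total variation. The scalar factor is almost surely nonzero, and it cancels in the autocorrelations. This proves the bound.

By (4.3), empirical centering adds one more term with Sobolev norms $O(\beta)$, so the same argument applies. $\square$
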